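# Rich Rankings Without Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multimodal ranking data are usually described by mixtures, whose likelihoods are hard to maximize. The contextual repeated selection (CRS) model was proposed as an alternative with a concave log-likelihood, but it has not been known which multimodal distributions it can express. We prove that CRS contains generic mixtures of concentrated ranking models. A mixture of $k$ Mallows models on $n$ items, with fixed concentration and randomly perturbed centers, is within total variation $\tilde O(k/n)$ of a single CRS model of rank $O(k\log^3 n)$, and rank $\Omega(k)$ is necessary. We also locate the limit of this richness. With concentration $n^{-\alpha}$ and $n^\beta$ components, the mixture is asymptotically a CRS model if $2\alpha+\beta<1$, and is bounded away from every CRS model if $2\alpha+\beta>1$. The context embeddings in our construction can be drawn at random and frozen. As a result, one multinomial logistic regression learns a concentrated mixture of up to about $\sqrt n$ components from $\ell$ rankings, with squared Hellinger error $\tilde O(nk/\ell)$.

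## 1 Introduction

A population with several factions produces rankings with several modes. The classical response is to fit one Mallows or Plackett-Luce (PL) model per faction. This introduces a latent variable, and with it a likelihood that is not log-concave.

Seshadri, Ragain and Ugander [1] proposed a different route. Their CRS model builds a ranking from the top down, and lets the utility of each item depend additively on the items still unranked. It has no latent variable, and its log-likelihood is concave. Their evidence that it can do the work of a mixture is a bimodal example on five items, together with good fits to real data. Their theorems concern estimation within the model. They leave open which mixtures the model contains, and at what rank.

There is reason for doubt. The choice sets met along one ranking already span $\mathbb R^n$. So no additive statistic of the choice set can vanish along one mode while signaling another, and the model has no evident way to record which faction it is following.

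We show that CRS nevertheless contains mixtures, and we determine the extent to which it does.

* **Generic mixtures are CRS models** (Theorem 1). Any $k$ concentrated CRS models with generic centers can be glued into one CRS model of rank $\tilde O(k)$. This covers Mallows and PL components, and allows $k$ to be nearly linear in $n$.
* **The limits are sharp** (Theorems 2 and 3). Mixtures of $k$ Mallows models with concentration $\theta$ cease to be representable at $k\approx\theta^2n$. For fixed $\theta$, the rank required is $k$ up to logarithmic factors.
* **Concave maximum likelihood finds the representation** (Theorem 4). It needs only $\tilde O(nk)$ parameters.

The mixtures in our positive results are well separated, so they could also be learned by clustering. What is new is that they lie inside a model with a concave log-likelihood and essentially no more parameters than the mixture. Our results are asymptotic in $n$, and we have not optimized the logarithmic factors.

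**Other related work.** CRS applies the choice model of [2] within the framework of [3]. Mizrachi et al. [4] study a closely related contextual PL model, and observe experimentally that pairwise interactions let it commit to one mode. PL itself has a single local mode [5]. Algorithms designed for Mallows mixtures appear in [6, 7, 8, 9]. We know of no earlier theorem on representing mixtures by CRS.

Our proofs borrow several ideas. Storing sequences by superposing interaction patterns comes from associative memory [10, 11]; see [12] for a recent low-rank analysis. In the classical setting successive states are independent, whereas ours differ in one item and must produce prescribed probabilities. We also use Gross's golfing scheme [13] and margin-preserving random projection [14]. The lower bounds draw on linearity testing [15] and Cover's counting argument [16]. The likelihood analysis is standard [17].

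## 2 Mixtures and repeated selection

Let $\mathcal X$ be a universe of $n$ items. A ranking is a bijection $\sigma:\mathcal X\to[n]$, and its choice set at step $t$ is $S_t(\sigma)=\{z:\sigma(z)\ge t\}$. We write $\mathrm{TV}$ for total variation distance and $H^2(P,Q)=1-\sum\sqrt{PQ}$.

**The CRS model.** Given parameters $(u_{xz})_{x\ne z}$, put $u_x(S)=\sum_{z\in S\setminus x}u_{xz}$ and
$$P_u(x\mid S)=\frac{e^{u_x(S)}}{\sum_{y\in S}e^{u_y(S)}},\qquad P_u(\sigma)=\prod_{t=1}^nP_u\big(\sigma^{-1}(t)\mid S_t(\sigma)\big).$$
The model has rank at most $r$ if $u_{xz}=\langle\mathbf t_x,\mathbf c_z\rangle$ for some target and context embeddings $\mathbf t_x,\mathbf c_z\in\mathbb R^r$. Every model has rank at most $n$.

PL with utilities $\mu_z$ is the case $u_{xz}=-\mu_z$. The Mallows model with center $\sigma_0$ and concentration $\theta$ is the case $u_{xz}=-\theta\,\mathbf 1\{\sigma_0(z)<\sigma_0(x)\}$, by the stagewise description in [18].

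**Concentrated components.** Let $\mathcal B_L(\sigma_0)$ be the set of rankings that place every item within $L$ positions of its place in $\sigma_0$. Under the Mallows model, a given item is displaced by $L$ or more with probability at most $2e^{-\theta L}$ [19, Theorem 1.1]. Hence
$$P\big(\sigma\notin\mathcal B_L(\sigma_0)\big)\le2ne^{-\theta L}.\tag{1}$$
For PL with consecutive utility gaps at least $\theta$, the bound is $n^2e^{-\theta L}$, because leaving the ball requires inverting a pair more than $L$ positions apart.

**Smoothed centers.** Some genericity is unavoidable. If $\sigma$ and $\sigma'$ differ by swapping $n/2$ disjoint adjacent pairs, then every repeated selection model has $P(\sigma)P(\sigma')\le2^{-n}$.

We therefore use smoothed analysis [20]. Let the scores $\xi_{jz}$, for $j\in[k]$ and $z\in\mathcal X$, be independent, with arbitrary densities $\rho_{jz}$ on $[0,1]$ satisfying $\eta\le\rho_{jz}\le1/\eta$. Let $\sigma_j$ sort the items by increasing $\xi_{jz}$. We call $\sigma_1,\dots,\sigma_k$ *$\eta$-smoothed centers*.

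The case $\eta=1$ gives uniformly random centers. For small $\eta$, the densities can be chosen so that the centers lie within expected Kendall distance $O(\eta n^2)$ of any prescribed rankings.

## 3 The CRS model contains generic mixtures

Throughout, $C$ denotes an absolute constant that may change from line to line, and $\kappa$ is a sufficiently large absolute power of $2/\eta$. All proofs are in the Appendix.

**Theorem 1.** *Let $n\ge3$ and $k,L\ge1$. Put $\Lambda=(L+\log^2n)\log n$ and $r=\lceil\kappa k\Lambda\rceil$. Draw $\eta$-smoothed centers $\sigma_1,\dots,\sigma_k$ and independent context embeddings $\mathbf c_z\sim N(0,I_r)$. These draws determine a set $J\subseteq[k]$, with*
$$\mathbb P(j\notin J)\le\kappa k\Lambda^4/n\quad\text{for each }j,$$
*that has the following property. For all CRS parameters $a^1,\dots,a^k$ and all positive mixture weights $\pi_1,\dots,\pi_k$, there are target embeddings for which $u_{xz}=\langle\mathbf t_x,\mathbf c_z\rangle$ satisfies*
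$$P_u(\sigma)\ \ge\ \sum_{j\in J}\pi_jP_{a^j}(\sigma)\,\mathbf 1\{\sigma\in\mathcal B_L(\sigma_j)\}\qquad\text{for every }\sigma.\tag{2}$$
*Their entries are bounded by $n^CA$, where $A=1+\max|a^j_{xz}|+\max\log(1/\pi_j)$.*

The components may have any rank, and may be chosen after the centers are drawn. The right side of (2) is also a lower bound on the mixture $Q=\sum_j\pi_jP_{a^j}$. So if the weights are fixed and each component has mass at least $1-\delta$ in its ball, then
$$\mathbb E\,\mathrm{TV}(P_u,Q)\le\delta+\kappa k\Lambda^4/n.$$
For the Mallows and PL components of Section 2, with $\theta$ and $\eta$ fixed, take $L=O(\log n)$. This gives **rank $O(k\log^3n)$ and expected error $O(k\log^{12}n/n)$**.

The construction does not store the faction in a separate coordinate. Instead, each item has a utility that drops after the first choice and recovers just as its turn arrives, along all $k$ centers at once. At $s$ steps before its turn, the utility is depressed in proportion to $\sqrt s$. Interference from the other centers behaves like a random walk, so it also grows like $\sqrt s$, but with a smaller coefficient. The square-root profile therefore dominates at every scale. Interactions between nearby items remain available to reproduce each component's choice probabilities.

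## 4 The limits of richness

Let $Q_{k,\theta}$ be the equal-weight mixture of $k$ Mallows models with concentration $\theta$ and $\eta$-smoothed centers.

**How many modes, and how wide.** A mode with concentration $\theta$ has width about $1/\theta$. The next theorem gives the trade-off between the width of the modes and their number.

**Theorem 2.**

*(a) For $n\ge3$, $k\ge1$ and $0<\theta\le1$,*
$$\mathbb E\inf_u\mathrm{TV}(P_u,Q_{k,\theta})\le\kappa\,(\log n)^8\sqrt{\frac k{\theta^2n}}.$$

*(b) Fix $\eta$, $0<\alpha<1$ and $\beta\ge0$ with $2\alpha+\beta>1$. Let $\theta=n^{-\alpha}$ and $k=\max\{2,\lceil n^\beta\rceil\}$. There is $c=c(\alpha,\beta)>0$ such that, with probability tending to one, $\inf_u\mathrm{TV}(P_u,Q_{k,\theta})\ge c$.*

By (a), the distance tends to zero when $2\alpha+\beta<1$, so the threshold exponent is exact. For example, CRS can hold two modes of width $n^{0.49}$, but not two of width $n^{0.51}$. Part (b) places no restriction on the rank or magnitude of $u$.

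**How much rank.** The rank in Theorem 1 is optimal up to its logarithmic factor.

**Theorem 3.** *Fix $\eta,\theta>0$ and let $k\le n^2$. There is $C'=C'(\eta,\theta)$ such that, with probability tending to one, for every $r\ge1$ and every $u$ of rank at most $r$,*
$$\mathrm{TV}(P_u,Q_{k,\theta})\ge1-C'\Big(\frac rk+\frac{\log n}n\Big).$$

Theorems 1 and 3 give the rank an interpretation. Up to logarithms, it is the number of generic concentrated factions that the model can hold. The full CRS model holds $\tilde\Theta(n)$ of them.

## 5 Convergence guarantees on mixture data

The factorized CRS likelihood is not jointly concave in the two embeddings. Theorem 1 shows that, for mixture data, the context embeddings need not be learned. Once they are frozen, the log-likelihood is concave in the $nr$ remaining parameters.

**Theorem 4.** *In the setting of Theorem 1, suppose that $J=[k]$, which has probability at least $1-\kappa k^2\Lambda^4/n$. Let $\ell$ rankings be drawn independently from $Q=\sum_j\pi_jP_{a^j}$, where $P_{a^j}(\mathcal B_L(\sigma_j))\ge1-\delta$ for all $j$. Let $B$ be at least the bound $n^CA$ of Theorem 1. With the context embeddings fixed, let $\hat u$ maximize the log-likelihood, to additive error $1$, over target embeddings in $[-B,B]^{n\times r}$. Then for $t>0$, with probability at least $1-\ell\delta-e^{-t}$,*
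$$H^2(P_{\hat u},Q)\le C\,\frac{nr\log(nB\ell)+t}\ell.$$

Consider Mallows components with fixed concentration, $k\le\sqrt n/\operatorname{polylog}n$, and $\ell$ and $1/\pi_j$ polynomial in $n$. The estimator then runs in polynomial time and has error $\tilde O(nk/\ell)$. It uses neither the centers nor cluster assignments.

Simulations in [1] suggested a rate of $nr/\ell$ for the parameter error of factorized CRS. Theorem 4 has the same form, but concerns the error in the distribution. It does not settle the question about parameters.

## 6 Conclusion

A CRS model of rank $\tilde O(k)$ can replace a generic mixture of $k$ concentrated ranking models, and no substantially smaller rank can. For Mallows components, the replacement is possible up to $k\approx\theta^2n$. It remains open to remove the logarithmic gap in the rank, and to extend the likelihood guarantee from about $\sqrt n$ components to about $n$.

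---

# Appendix

Appendix A proves the four theorems. Appendix B proves the three lemmas that they use.

## A Main proofs

### A.1 Proof of Theorem 1

We prove a more general proposition, which also gives Theorem 2(a). We may assume $\kappa k\Lambda^2\le n$, since otherwise $J=\emptyset$ satisfies the theorem.

**Notation.** Write $a\lesssim b$ for $a\le(2/\eta)^Cb$. Choose a large power $\kappa_0$ of $2/\eta$, and then a much larger power $\kappa$. Hidden constants depend on neither choice. Put
$$K=\lfloor n/(\kappa_0\Lambda)\rfloor,\qquad h=1/K,\qquad m=nh\in[\kappa_0\Lambda,2\kappa_0\Lambda].$$
Then $n$ and $K$ are large, and
$$\frac{\log^3n}m,\qquad\frac{L\log n}m,\qquad\frac{km^2}n,\qquad\frac{km}r\tag{3}$$
are all smaller than any fixed power of $\eta/2$ that we need.

Divide $[0,1]$ into $K$ *cells* of length $h$, and let $\nu_j(z)\in[K]$ be the cell containing $\xi_{jz}$. *Grid points* are the multiples of $h/n$. An item $x$ *leads in $j$* if $\nu_j(x)\le4$. It is an *end item of $j$* if $\nu_j(x)\le4$ or $\nu_j(x)\ge K-1$. Define
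$$T_j=\{z:\nu_j(z)=1\},\qquad R_j(x)=\{z:\nu_j(z)\ge\nu_j(x)+2\},$$
$$W_j(x)=\{z\ne x:\nu_j(x)-2\le\nu_j(z)\le\nu_j(x)+1\},$$
except that the lower restriction in $W_j(x)$ is dropped when $x$ leads in $j$. An item $z\ne x$ is *pinned for $x$* if it lies in some $T_j\cup W_j(x)$, and *free for $x$* otherwise.

For each item $z$, let $\Gamma_z$ be the bipartite graph joining an index $j\in[k]$ to an item $x\ne z$ when $z\in W_j(x)$. Given the scores of $z$, its edges are independent, each with probability at most $p_*=4h/\eta$. By (3), $knp_*^2\le1/2$.

**Regularity.** With probability at least $1-n^{-2}$, the following all hold.

* (E1) For each $j$, every cell contains between $\eta m/2$ and $2m/\eta$ scores, and in particular more than $2L$.
* (E2) For each $j$, at most $C\log n$ scores lie between consecutive grid points.
* (E3) Each $W_j(x)$ shares at most $C\log n$ items with $\bigcup_{i\ne j}W_i(x)$.
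* (E4) Every path in every $\Gamma_z$ has length at most $C\log n$.
* (E5) Every entry of every $\mathbf c_z$ is at most $n$ in absolute value.

The first three are Chernoff bounds. In (E2), and in (E3) after conditioning on the scores of $x$, the mean count is at most one. For (E4), the expected number of paths between indices that contain $s+1$ indices is at most $nk(knp_*^2)^s$. The last is a Gaussian tail bound.

Let $\sigma\in\mathcal B_L(\sigma_j)$ and $x\in S=S_t(\sigma)$. Then
$$\{z:\sigma_j(z)\ge t+L\}\subseteq S\subseteq\{z:\sigma_j(z)\ge t-L\},\tag{4}$$
so (E1) gives $R_j(x)\subseteq S$. Relative to $(j,x)$, call $S$

* *near* if $S\setminus x\subseteq W_j(x)\cup R_j(x)$;
* *early* if it is not near and $\mathcal X\setminus S\subseteq T_j$;
* *far* otherwise.

If $x$ leads in $j$, or if $x$ is the item chosen at step $t$, then $S$ is near.

**Overlaps between components.** Say that $j$ is *alone in $\Gamma_z$* if its connected component contains no other index. Let $E_j$ be the set of $z\in T_j$ for which $j$ is not alone in $\Gamma_z$. Let $D_j$ be the set of pairs $(x,z)$ for which $jx$ is an edge on a cycle of $\Gamma_z$. Counting paths of length two, and cycles of length $2s$, gives
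$$\mathbb E|E_j|\le\frac m\eta\,knp_*^2\lesssim\frac{km^3}n,\qquad\mathbb E|D_j|\le n\sum_{s\ge2}k^{s-1}n^sp_*^{2s}\lesssim\frac{km^4}n.\tag{5}$$

If (E1)–(E5) or the conclusions of Lemma 1 fail, put $J_0=\emptyset$. Otherwise let $J_0$ consist of the indices $j$ such that

1. no end item of $j$ is an end item of another index;
2. there is an item $z_j$ with $\nu_j(z_j)=2$ such that $j$ is alone in $\Gamma_{z_j}$.

The first condition fails with probability at most $nk(6h/\eta)^2$. For the second, apply the first count in (5) to cell 2, and use (E1) and Markov's inequality. Thus
$$\mathbb P(j\notin J_0)\lesssim km^2/n.\tag{6}$$

**Proposition 1.** *For all parameters $a^j$ and weights $\pi_j$, there are parameters $\tilde a^j$, and target embeddings bounded by $n^CA$, such that the following hold for each $j\in J_0$.*

*(i) $\tilde a^j$ differs from $a^j$ only on $D_j$. It differs in at most $C\log n$ entries per row, each by at most $C\log n\cdot\max_{i,x,z}|a^i_{xz}|$.*

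*(ii) $P_u(\sigma)\ge\pi_jP_{\tilde a^j}(\sigma)$ whenever $\sigma\in\mathcal B_L(\sigma_j)$ and $\sigma^{-1}(1)\notin E_j$.*

A ranking in $\mathcal B_L(\sigma_j)$ begins with an item of $T_j$, so the balls for $j\in J_0$ are disjoint. Theorem 1 therefore follows from Proposition 1, (5) and (6), with $J=\{j\in J_0:D_j=E_j=\emptyset\}$.

**Proof of Proposition 1.** Assume $J_0\ne\emptyset$.

**Step 1: the columns.** For each $z$, choose a spanning forest of $\Gamma_z$. Assign numbers $p_{xz}$ to its items and $b^j_z$ to its indices so that
$$p_{xz}=a^j_{xz}+b^j_z\quad\text{on every forest edge }jx.$$
Each tree leaves one additive constant free. If $z$ is an end item of some $j\in J_0$, normalize the tree of $j$ by $b^j_z=0$. In every other tree, set one arbitrary value to zero. By (E4), all values are $O(A\log n)$.

Put $\tilde a^j_{xz}=p_{xz}-b^j_z$ for $z\in W_j(x)$, and $\tilde a^j_{xz}=a^j_{xz}$ otherwise. An entry changes only on an edge outside the forest. Such an edge lies on a cycle, which forces $z\in W_j(x)\cap W_i(x)$ for some $i\ne j$. The new value is an alternating sum of entries along a forest path. So (E3) and (E4) give (i).

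Now make two adjustments for each $j\in J_0$. For every $z\in T_j\setminus E_j$, subtract $n^2A$ from all values in the tree of $j$ in $\Gamma_z$. Then shift the tree of $j$ in $\Gamma_{z_j}$ so that
$$\sum_zb^j_z=\log\pi_j-\log\sum_xe^{\tilde a^j_x(\mathcal X)}.$$
These trees contain no other index. So the adjustments do not interfere with each other, and $\tilde a$ is unchanged.

For $x\in S$, define
$$g^j_x(S)=\tilde a^j_x(S)+\sum_{z\in S}b^j_z=b^j_x+\sum_{z\in S\setminus x}(\tilde a^j_{xz}+b^j_z).$$
The utilities $g^j$ give the same choice probabilities as $\tilde a^j$, and
$$e^{g^j_x(\mathcal X)}=\pi_jP_{\tilde a^j}(x\mid\mathcal X).\tag{7}$$

**Step 2: the rows.** Let $j(x)$ be the index of $J_0$ in which $x$ leads, if there is one, and any index of $J_0$ otherwise. We seek a row $u^0_x$ with $u^0_{xz}=p_{xz}$ for every pinned $z$, and
$$u^0_x(\mathcal X)=g_x^{j(x)}(\mathcal X),\qquad u^0_x(R_j(x))=b^j_x+\sum_{z\in R_j(x)}(\tilde a^j_{xz}+b^j_z)\quad(j\in J_0).\tag{8}$$
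After subtracting the pinned entries, these are conditions on sums of free entries. They meet the two consistency requirements of Lemma 1(a):

* If $\nu_j(x)\ge K-1$, then $R_j(x)=\emptyset$ and $b^j_x=0$.
* If $x$ leads in $j$, then $j=j(x)$ and $W_j(x)\cup R_j(x)=\mathcal X\setminus x$, so the two equations in (8) are equivalent.

For $j\notin J_0$, choose any consistent value. Lemma 1(a) now supplies $u^0_x$, with a target embedding bounded by $n^CA$.

**Step 3: comparing utilities.** Fix $j$ and $\sigma$ as in (ii), a step $t\ge2$, and $x\in S=S_t(\sigma)$.

If $S$ is near, then (8) and the definition of $\tilde a^j$ give $u^0_x(S)=g^j_x(S)$.

If $S$ is early, then
$$u^0_x(S)-g^j_x(S)=g_x^{j(x)}(\mathcal X)-g^j_x(\mathcal X)+\sum_{z\notin S}(\tilde a^j_{xz}+b^j_z-p_{xz}).$$
Each $z$ in the sum lies in $T_j$, so its column was adjusted only for the index $j$, and only in rows that lead in $j$. Since $x$ does not lead in $j$, the value $p_{xz}$ was not adjusted. The first item of $\sigma$ contributes $b^j_z=-n^2A$, and the other $b^j_z$ in the sum are nonpositive. By (7), the remaining terms total $O(nA\log n)$. Hence $u^0_x(S)\le g^j_x(S)$.

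If $S$ is far, then $u^0_x(S)-g^j_x(S)\le n^CA$ by (E5).

Let $v_x$ be the row given by Lemma 1(b), and put $u_x=u^0_x+n^{C_*}A\,v_x$ for a large absolute constant $C_*$. In all three cases $u_x(S)\le g^j_x(S)$, with equality for the chosen item. So the choice at step $t$ is at least as likely under $P_u$ as under $P_{\tilde a^j}$.

At step 1, we have $u_x(\mathcal X)=g_x^{j(x)}(\mathcal X)$, so (7) gives $\sum_xe^{u_x(\mathcal X)}\le1$. The first item $x$ of $\sigma$ leads in $j$. Hence $P_u(x\mid\mathcal X)\ge\pi_jP_{\tilde a^j}(x\mid\mathcal X)$. Multiplying over the steps proves (ii). ∎

### A.2 Proof of Theorem 2

Write $Q=Q_{k,\theta}$, let $Q_j=P_{a^j}$ be its components, and put $q=e^{-\theta}$.

**Part (a).** Take $L=\lceil3\log n/\theta\rceil$, so that $\theta\Lambda\le C\log^3n$. The claim is trivial unless $\kappa k\Lambda^2\le n$, so we may apply Proposition 1.

Let $d_x=\sum_z|\tilde a^j_{xz}-a^j_{xz}|$, and suppose first that every $d_x\le1$. Since $e^s-1-s\le s^2$ for $|s|\le1$, the KL divergence from $Q_j(\cdot\mid S)$ to $P_{\tilde a^j}(\cdot\mid S)$ is at most $\sum_xQ_j(x\mid S)d_x^2$. Each item is chosen exactly once, so the chain rule gives $\mathrm{KL}(Q_j\|P_{\tilde a^j})\le\sum_xd_x^2$. By Pinsker's inequality and Proposition 1(i),
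$$\mathrm{TV}(Q_j,P_{\tilde a^j})^2\le\sum_xd_x^2\le C\theta^2|D_j|\log^3n.$$
This also holds, trivially, if some $d_x>1$.

Since $n\theta\ge1$, each first choice has $Q_j$-probability at most $2\theta$. Proposition 1(ii) and (1) therefore give
$$\mathrm{TV}(P_u,Q)\le\frac1k\sum_j\Big(\mathbf 1\{j\notin J_0\}+\frac2{n^2}+2\theta|E_j|+C\theta\sqrt{|D_j|\log^3n}\Big).$$
By (5) and (6), the expectation is $\lesssim\theta m\,(\log n)^{3/2}\sqrt{km^2/n}$. Substituting $m\le C\kappa_0\log^3n/\theta$ proves (a).

**Part (b).** We show that a CRS model that follows a component must approximately have that component's utilities at the first step. Overlapping components then make conflicting demands.

Constants now depend on $\alpha,\beta,\eta$. Put
$$W=\lceil1/\theta\rceil,\quad\gamma=\tfrac13\min\{\alpha,2\alpha+\beta-1\},\quad s_0=n^{-\gamma},\quad d=\lceil2/\gamma\rceil,\quad\epsilon=2^{-3d-1},$$
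and $k_0=\lceil\min\{k,n/W\}/4\rceil$.

*The components overlap.* Let $U_j$ be the set of items with $n\xi_{jz}/W\in[0,1]$, and $U'_j$ the set with $n\xi_{jz}/W\in[1+2/\eta,\,2+2/\eta]$. By Chernoff bounds, the following hold with probability tending to one.

* For each $j$, both sets lie in the top $O(W)$ positions of $\sigma_j$, with at least $W$ items between them.
* For all disjoint $J^+,J^-\subseteq[k]$ of size $k_0$,
$$\Big|\bigcup_{j\in J^+}U_j\cap\bigcup_{i\in J^-}U'_i\Big|\gtrsim\frac{k_0^2W^2}n\gtrsim k_0n^{3\gamma}.\tag{9}$$

For (9), the items belong to the intersection independently, each with probability $\gtrsim(k_0W/n)^2$. The failure probability $\exp(-\Omega(k_0n^{3\gamma}))$ allows a union bound over the at most $k^{2k_0}$ choices. Fix such centers.

*Most components are tracked.* Suppose that $\mathrm{TV}(P_u,Q)<\epsilon/4$. Call $j$ *tracked* if $\sum_\sigma(Q_j-kP_u)_+\le\epsilon$. Since $(Q-P_u)_+\ge\frac1k\sum_j(Q_j-kP_u)_+$, more than $3k/4$ indices are tracked. As $k\ge2$, at least $2k_0$ are.

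Fix a tracked $j$. Call a set $S$ *accurate* if
$$H^2\big(P_u(\cdot\mid S),Q_j(\cdot\mid S)\big)\le\frac{\log^2n}{s_0W}.$$
Apply Lemma 3 with $v=\log(kn)$, using $\min(Q_j,kP_u)\le\sqrt{kQ_jP_u}$. It shows that, with $Q_j$-probability at least $1-\epsilon-o(1)$, a ranking has only $O(s_0W/\log n)$ inaccurate choice sets.

*A random choice set is usually accurate.* Remove the items at independent random times, with $z$ surviving past time $s$ with probability $1/(1+sq^{\sigma_j(z)})$. Let $S(s)$ be the set of survivors. Given that $t$ items have been removed, the removed set $Z$ has probability proportional to $\prod_{z\in Z}q^{\sigma_j(z)}$. This is exactly the law of the set of the first $t$ choices under $Q_j$.

While $s\le1$ and at most $W/2$ items have been removed, the total removal rate is $\gtrsim W$. So the expected time spent at each such count is $O(1/W)$.

Now let $s$ be uniform on $[s_0,2s_0]$, fix $1\le i\le3d$, and let $N=n-|S(is)|$. Then $\mathbb P(N=t)\lesssim1/(s_0W)$ for $t\le W/2$. Also $\mathbb EN\lesssim s_0W$, so $\mathbb P(N>W/2)=o(1)$. The set $S(is)$ has the law of $S_{N+1}(\sigma)$, with $\sigma\sim Q_j$ independent of $N$. It is therefore accurate with probability at least $1-\epsilon-o(1)$.

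*Inclusion–exclusion.* Draw $s$ as above and independent standard exponentials $e_z$. Given these, form independent sets $S^1,\dots,S^{3d}$, each retaining the items independently with probabilities $\exp(-sq^{\sigma_j(z)}e_z)$. For nonempty $I\subseteq[3d]$, the intersection $S^I=\bigcap_{i\in I}S^i$ has the law of $S(|I|s)$.

The probability that some item is missing from $d$ of the sets is at most $n\binom{3d}dd!(2s_0)^d=o(1)$. Since $2^{3d}\epsilon=1/2$, there is an outcome in which every $S^I$ is accurate and each item is missing from fewer than $d$ of the sets. Fix this outcome.

Call $x\in U_j\cup U'_j$ *exceptional for $j$* if, for some $S^I$ containing $x$,
$$\big|\log\big(P_u(x\mid S^I)/Q_j(x\mid S^I)\big)\big|>2^{-d-2}.$$
Such an item has $Q_j(x\mid S^I)\gtrsim1/W$, so it contributes $\gtrsim1/W$ to the squared Hellinger distance at $S^I$. There are thus $O(n^\gamma\log^2n)$ exceptional items.

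Take $x\in U_j$ and $y\in U'_j$, neither exceptional. Some $d$ of the sets contain both items; index them by $I_0$. These sets cover $\mathcal X$. Since $\Delta=u-a^j$ is additive,
$$\Delta_x(\mathcal X)-\Delta_y(\mathcal X)=\sum_{\emptyset\ne I\subseteq I_0}(-1)^{|I|+1}\big(\Delta_x(S^I)-\Delta_y(S^I)\big).$$
Each summand is a difference of two of the log-ratios above, so the sum is at most $1/2$ in absolute value. On the other hand, $a^j_x(\mathcal X)-a^j_y(\mathcal X)\ge\theta W\ge1$. Hence there is a number $\tau_j$ with
$$u_x(\mathcal X)>\tau_j>u_y(\mathcal X)$$
for all such $x$ and $y$.

*The contradiction.* Sort the tracked indices by $\tau_j$. Let $J^+$ be the top $k_0$ and $J^-$ the bottom $k_0$. An item in $U_j\cap U'_i$, with $j\in J^+$ and $i\in J^-$, must be exceptional for $j$ or for $i$. So there are only $O(k_0n^\gamma\log^2n)$ such items, contradicting (9). This proves (b) with $c=\epsilon/4$. ∎

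### A.3 Proof of Theorem 3

Constants here depend on $\eta$ and $\theta$. We keep the notation $Q$, $Q_j$ and $q$.

**Few centers can be fitted.** Condition on the sorted score values of each center, and on the unordered pair of items at positions $2s-1$ and $2s$, for each $s\le\lfloor n/2\rfloor$. This fixes the sets $S_{js}=S_{2s-1}(\sigma_j)$. The orders within the pairs remain independent, and each order has probability at most $p_0=1/(1+\eta^4)$.

Say that $u$ *errs* at $S_{js}$ if $u_x(S_{js})\le u_y(S_{js})$, where $x$ and $y$ are the first and second items of the pair. Say that $u$ *fits* $j$ if it errs on at most a fraction $\lambda$ of the pairs of $j$. Choose $\lambda,c>0$ so that $\binom M{\lfloor\lambda M\rfloor}p_0^{(1-\lambda)M}\le e^{-3cM}$ for all $M$.

Fix $r$ and a set of $k'=\lceil C'r\rceil$ indices, containing $M=k'\lfloor n/2\rfloor$ pairs. The $M$ utility differences are quadratic polynomials in $2nr$ variables. By Warren's theorem, in the form given in [21], $M\ge d$ polynomials of degree at most $D$ in $d$ variables have at most $(8eDM/d)^d$ sign patterns, zeros included. For large $C'$, this is at most $e^{cM}$.

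Each sign pattern fits all $k'$ indices with probability at most $e^{-3cM}$. For large $n$, there are at most $k^{k'}\le e^{cM}$ sets of indices. Summing $e^{-cM}$ over $r$ shows that, with probability tending to one, no $u$ of any rank $r$ fits $C'r$ or more indices.

**Components that are not fitted are missed.** Under $Q_j$, let $Y_i$ be the number of remaining items that $\sigma_j$ ranks above the $i$th choice. The $Y_i$ are independent, with $\mathbb P(Y_i\ge s)\le q^s$.

The first $t$ choices are the top $t$ items of $\sigma_j$ exactly when $Y_i\le t-i$ for all $i\le t$. This has probability at least $\prod_{s\ge1}(1-q^s)>0$. Outside an event of probability $n^{-2}$, only the last $\lceil3\log n/\theta\rceil$ of these conditions matter, for every $t$. The truncated events are $O(\log n)$-dependent. So if $u$ does not fit $j$, Chebyshev's inequality shows that a ranking from $Q_j$ visits $\Omega(n)$ sets where $u$ errs, except with probability $O(\log n/n)$.

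At such a set, $Q_j(x\mid S)-Q_j(y\mid S)\ge(1-q)^2$, while $P_u(x\mid S)\le P_u(y\mid S)$. The two choice distributions therefore have $H^2\ge(1-q)^4/8$. By Lemma 3,
$$\sum_\sigma\min(P_u,Q_j/k)\le O\Big(\frac{\log n}{kn}\Big)+e^{-\Omega(n)}.$$
For a fitted index, the same sum is at most $1/k$. Finally, $1-\mathrm{TV}(P_u,Q)\le\sum_j\sum_\sigma\min(P_u,Q_j/k)$. Enlarging $C'$ completes the proof. ∎

### A.4 Proof of Theorem 4

Let $\mu$ be the right side of (2). Then $\mu\le Q$, the mass of $\mu$ is at least $1-\delta$, and $\mu\le P_u$ for some feasible $u$.

By (E5) and $r\le n$, changing each entry of the target embeddings by at most $1/(2n^4\ell)$ changes every $\log P_u(\sigma)$ by at most $1/\ell$. Take a grid $\mathcal G$ of that mesh, so that $\log|\mathcal G|\le Cnr\log(nB\ell)$. The grid model $P$ nearest to $\hat u$ satisfies $H^2(P,P_{\hat u})\le1/\ell$. On the sample, it also satisfies
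$$\prod_iP(\sigma^{(i)})\ge e^{-2}\prod_i\mu(\sigma^{(i)}).$$

For a fixed $P$, the $\mu^{\otimes\ell}$-measure of this event is at most
$$e\Big(\sum_\sigma\sqrt{P\mu}\Big)^\ell\le e^{1-\ell H^2(P,Q)}.$$
The nonnegative measure $Q^{\otimes\ell}-\mu^{\otimes\ell}$ has mass at most $\ell\delta$. A union bound therefore gives $H^2(P,Q)\le(\log|\mathcal G|+t+1)/\ell$, with probability at least $1-\ell\delta-e^{-t}$. The triangle inequality for $H$ finishes the proof. ∎

## B Proofs of auxiliary lemmas

Lemmas 1 and 2 use the notation and standing assumptions of A.1. For a row $w\in\mathbb R^{\mathcal X\setminus x}$, write $w(S)=\sum_{z\in S\setminus x}w_z$. We say that $\mathbf t$ *realizes* $w$ if $w_z=\langle\mathbf t,\mathbf c_z\rangle$ for all $z\ne x$.

**Lemma 1.** *With probability at least $1-1/n$, the following hold for every item $x$.*

*(a) Prescribe values on the pinned items, and numbers $y_0,\dots,y_k$, all bounded by $Y$. Suppose that $y_j=0$ when $\nu_j(x)\ge K-1$, and $y_j=y_0$ when $x$ leads in $j$. Then some $\mathbf t$ with $\|\mathbf t\|_2\le n^CY$ realizes a row that has the prescribed values, whose free entries sum to $y_0$, and whose free entries in $R_j(x)$ sum to $y_j$ for each $j$.*

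*(b) Some $\mathbf t$ with $\|\mathbf t\|_2\le n$ realizes a row $v$ with $v(\mathcal X)=0$ and the following properties. For every $j$, every $\sigma\in\mathcal B_L(\sigma_j)$ and every $S=S_t(\sigma)$ containing $x$, we have $v(S)\le0$. Equality holds if $x=\sigma^{-1}(t)$, and $v(S)\le-1/n$ if $S$ is far.*

The proof builds these rows approximately, using Lemma 2, and then corrects them.

**Notation.** Fix $x$, condition on its scores, and abbreviate $\nu_j=\nu_j(x)$. An item $z$ is free exactly when $\xi_{jz}\in F_j$ for all $j$, where $F_j$ is the union of the *pieces*
$$F_j^-=(h,(\nu_j-3)h],\qquad F_j^+=((\nu_j+1)h,1].$$
The first piece is absent if $\nu_j\le4$, and the second if $\nu_j\ge K-1$. The complement of $F_j$ has length at most $5h$.

Below, $I$ ranges over intervals with grid endpoints and length $|I|\ge h$. We write $w[j,I]$ for the sum of $w_z$ over the items $z\ne x$ with $\xi_{jz}\in I$.

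Call functions $f=(f_1,\dots,f_k)$ on $[0,1]$ *admissible* if there is a number $y_0$ such that, for every $j$,
$$|f_j|\le h^{-1/2},\qquad\int_0^1f_j^2\le\log n,\qquad\int_{F_j}f_j=\int_0^1f_j=y_0.$$
Put $q_{jz}=\mathbb P(\xi_{jz}\in F_j)$ and $\chi_{jz}=\mathbf 1\{\xi_{jz}\in F_j\}/q_{jz}$. Define
$$G_z(f)=\sum_j\frac{f_j(\xi_{jz})}{\rho_{jz}(\xi_{jz})}\prod_{i\ne j}\chi_{iz}-(k-1)y_0\prod_i\chi_{iz}.$$
This expression is linear in $f$ and depends only on the scores of $z$.

**Lemma 2.** *Let $f$ be admissible, and let $Z\subseteq\mathcal X\setminus x$ be a fixed set of at least $n/(100\log n)$ items. Put $w_z=G_z(f)/|Z|$ on $Z$, and $w_z=0$ elsewhere. If $\xi_{jz}\notin F_j$, then $w_z$ is a nonnegative multiple of $f_j(\xi_{jz})$. Moreover, with probability at least $1-n^{-10}$, for all $j$ and $I$,*
$$\Big|w[j,I]-\int_If_j\Big|\lesssim\sqrt{\frac{|I|\log n}{h|Z|}},\qquad\|w\|_\infty\lesssim\frac{\log n}{\sqrt h\,|Z|},\qquad\|w\|_2\lesssim\frac{\sqrt{kn\log n}}{|Z|}.$$

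**Proof.** If $\xi_{jz}\notin F_j$, then $\chi_{jz}=0$ and only the $j$th summand of $G_z$ survives. This proves the first claim.

Since $\mathbb E\chi_{iz}=1$ and $\mathbb E[f_i(\xi_{iz})/\rho_{iz}(\xi_{iz})]=y_0$, independence gives $\mathbb E[G_z\mid\xi_{jz}]=f_j(\xi_{jz})/\rho_{jz}(\xi_{jz})$. Hence $\mathbb E\,w[j,I]=\int_If_j$.

By (3), every product of the $\chi_{iz}$ is at most $2$. We distinguish three cases.

* If at least two scores of $z$ lie outside their sets $F_i$, then $G_z=0$.
* If only $\xi_{iz}$ does, then $|G_z|\le2|f_i(\xi_{iz})|/\rho_{iz}(\xi_{iz})$.
* If $z$ is free, then
$$G_z=\Big(\prod_iq_{iz}^{-1}\Big)\Big(y_0+\sum_i\Big[\frac{q_{iz}f_i(\xi_{iz})}{\rho_{iz}(\xi_{iz})}-y_0\Big]\Big).$$
Given that $z$ is free, the bracketed terms are independent and centered. Each has size $\lesssim h^{-1/2}$ and variance $\lesssim\log n$.

It follows that $\mathbb EG_z^2\lesssim k\log n$. Since $k\log n\le1/h$, Bernstein's inequality also gives
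$$\mathbb E\big[|G_z|^p\mid\xi_{jz}\big]\le p!\,b^p\quad\text{for all integers }p\ge1,$$
for some $b\lesssim h^{-1/2}$. This yields the bound on $\|w\|_\infty$.

The $p$th absolute moment of $G_z\mathbf 1\{\xi_{jz}\in I\}$ is at most $p!\,b^p|I|/\eta$. Apply Bernstein's inequality to the sum over $z\in Z$. Since $h|Z|\ge\log n$ and there are at most $n^5$ pairs $(j,I)$, this gives the interval bound.

Finally, truncate $G_z^2$ at $Cb^2\log^2n$, which changes nothing on the event of the $\|w\|_\infty$ bound. A Chernoff bound gives $\sum_zG_z^2\lesssim kn\log n+h^{-1}\log^3n\lesssim kn\log n$. ∎

**Proof of Lemma 1.** Let $\bar s=\lceil20\log_2n\rceil$. Partition $\mathcal X\setminus x$ into fixed sets $Z_0,\dots,Z_{\bar s}$, with $|Z_0|\ge n/3$ and every other part of size at least $n/(100\log n)$.

**Part 1: the square-root profile.** If $x$ leads in $j$, put $f_j=0$. Otherwise, on $[0,(\nu_j-2)h]$ define
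$$d_j(\tau)=\min\{\tau,(\nu_j-2)h-\tau\},\qquad\phi_j=\min\{\sqrt{d_j},\,d_j/\sqrt h\}.$$
Extend $\phi_j$ by zero, and put $f_j=\phi_j'$. Then $f_j=h^{-1/2}$ on cell 1, $f_j=-h^{-1/2}$ on cell $\nu_j-2$, and $f_j=0$ on later cells. Also $\int f_j^2\le2+\frac12\log(1/h)$. So $f$ is admissible with $y_0=0$.

Let $v^0$ be the row that Lemma 2 builds from $f$ on $Z_0$. Put $\varepsilon=\sqrt{\log n/m}$, which is at most $1/\log n$ by (3). Then
$$\Big|v^0[j,I]-\int_If_j\Big|\lesssim\varepsilon\sqrt{|I|},\qquad\|v^0\|_\infty\lesssim\frac{\sqrt h\log n}m,\qquad\|v^0\|_2\lesssim\sqrt{\frac{k\log n}n}.\tag{10}$$

**Part 2: exact sums by golfing.** Let $\mathcal Y$ be the space of arrays $y=(y_{j,P})$, indexed by $j$ and the pieces $P$ of $F_j$, for which $\sum_Py_{j,P}$ does not depend on $j$. It has dimension at most $k+1$. Give it the norm $\|y\|=\max|y_{j,P}|/\sqrt{|P|}$.

A row $w$ supported on free items determines an array $\mathcal Aw=(w[j,P])\in\mathcal Y$. Give rows the norm
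$$\|w\|_*=\max\Big\{\max_{j,I}\frac{|w[j,I]|}{\sqrt{|I|}},\ \frac m{\sqrt h\log^2n}\|w\|_\infty,\ \sqrt{\frac n{k\log^3n}}\,\|w\|_2\Big\}.$$

For $1\le s\le\bar s$, let $\mathcal H_sy$ be the row built on $Z_s$ from the functions $\sum_Py_{j,P}\mathbf 1_P/|P|$. It is linear in $y$ and supported on free items. When $\|y\|\le1$, these functions are admissible, and their integrals over $I$ are at most $\sqrt{2|I|}$ in absolute value. So for each fixed $y$, Lemma 2 and (3) give, with probability at least $1-n^{-10}$,
$$\|y-\mathcal A\mathcal H_sy\|\le\tfrac12\|y\|,\qquad\|\mathcal H_sy\|_*\lesssim\|y\|.$$

Define $\mathcal R_0=\mathrm{Id}$, $\mathcal R_s=(\mathrm{Id}-\mathcal A\mathcal H_s)\mathcal R_{s-1}$ and $\mathcal L=\sum_s\mathcal H_s\mathcal R_{s-1}$. Then $\mathcal A\mathcal L=\mathrm{Id}-\mathcal R_{\bar s}$. Each round uses fresh items. So for any $y$ depending only on the scores in $Z_0$, with probability at least $1-\bar sn^{-10}$,
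$$\|\mathcal R_{\bar s}y\|\le n^{-20}\|y\|,\qquad\|\mathcal Ly\|_*\lesssim\|y\|.\tag{11}$$

Apply (11) to an Auerbach basis of $\mathcal Y$, that is, a basis of unit vectors in which every $y$ has coefficients bounded by $\|y\|$. In operator norm this gives $\|\mathcal R_{\bar s}\|\le n^{-18}$ and $\|\mathcal L\|\lesssim k$. Therefore
$$\mathcal L^\#=\mathcal L(\mathrm{Id}-\mathcal R_{\bar s})^{-1}$$
is a right inverse of $\mathcal A$, with norm $\lesssim k$. Applying it to the array with entries $y_0-y_j$ on $F_j^-$ and $y_j$ on $F_j^+$ gives the free entries required in (a).

For (b), define $y^*$ by
$$y^*_{j,F_j^-}=v^0\big[j,[0,(\nu_j-2)h]\big],\qquad y^*_{j,F_j^+}=v^0[j,F_j^+],$$
whenever the piece is present. By the first claim of Lemma 2, $v^0$ vanishes on the items whose $j$th score lies in any other cell. So for each $j$ these entries sum to $v^0(\mathcal X)$, and $y^*\in\mathcal Y$. By (10), $\|y^*\|\lesssim\varepsilon$.

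Since $\mathcal L^\#y^*=\mathcal Ly^*+\mathcal L^\#\mathcal R_{\bar s}y^*$, applying (11) to $y^*$ gives $\|\mathcal L^\#y^*\|_*\lesssim\varepsilon$. The row $v^1=v^0-\mathcal L^\#y^*$ therefore still satisfies (10). It agrees with $v^0$ on pinned items, and
$$v^1(\mathcal X)=0,\qquad v^1(R_j(x))=0\quad\text{for all }j.$$

**Part 3: realizing the rows.** Condition on all scores, and assume (E1) and (E2). Let $V\subseteq\mathbb R^{\mathcal X\setminus x}$ be spanned by $v^1$, the all-ones vector, the indicators of the sets $R_j(x)$, and the coordinate vectors of the pinned items. By (3), $\dim V\le10km/\eta+k+2\le r/16$.

Let $\Pi$ be the orthogonal projection onto $V$, and let $\mathbf C$ have rows $\mathbf c_z$ for $z\ne x$. A standard Gaussian $d\times r$ matrix with $d\le r$ has least singular value at least $\sqrt r-\sqrt d-s$, except with probability $2e^{-s^2/2}$ [22, Corollary 5.35]. So, except with probability $2e^{-r/32}$, every $p\in V$ equals $\Pi\mathbf C\mathbf t$ for some $\mathbf t$ with $\|\mathbf t\|_2\le2\|p\|_2/\sqrt r$. The requirements in (a) depend only on the projection of a row onto $V$. This proves (a).

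For (b), let $\mathbf t$ be the least-norm solution of $\Pi\mathbf C\mathbf t=v^1$, and put $v=\mathbf C\mathbf t$. By (10) and $r\ge km$, we have $\|\mathbf t\|_2\lesssim\sqrt{\log n/(nm)}$.

The matrix $(\mathrm{Id}-\Pi)\mathbf C$ is independent of $\mathbf t$. So, given $\mathbf t$, the difference $v(S)-v^1(S)$ for a fixed set $S$ is a centered Gaussian with variance at most $|S|\,\|\mathbf t\|_2^2$. Apply this to single items, and to the items with $j$th score in $I$, of which there are $\lesssim n|I|$ by (E1). With probability at least $1-n^{-10}$, using (3),
$$\Big|v[j,I]-\int_If_j\Big|\le\tfrac12\sqrt{|I|},\qquad\|v\|_\infty\lesssim\frac{\sqrt h\log n}m.\tag{12}$$
Since $\Pi v=v^1$, the pinned entries and the zero sums are unchanged.

**Part 4: checking the choice sets.** If $x$ leads in $j$, then $v$ vanishes on $W_j(x)$ and $v(R_j(x))=0$, so $v(S)=0$.

Suppose that $x$ does not lead in $j$. By the first claim of Lemma 2, $v$ is nonnegative on cell 1, nonpositive on cell $\nu_j-2$, and zero on cells $\nu_j-1$, $\nu_j$ and $\nu_j+1$. So $v(S)\le0$ if $S$ is near, and $v(S)=-v(\mathcal X\setminus S)\le0$ if $S$ is early. If $x$ is the chosen item, then by (4) and (E1), $S$ contains nothing before cell $\nu_j-1$. Hence $v(S)=0$.

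Finally, suppose that $S$ is far. It contains an item with score at most $(\nu_j-3)h$, and it misses an item with score above $h$. By (4) and (E2), there is a grid point $\tau\in[h,(\nu_j-3)h]$ such that $S$ differs from $\{z:\xi_{jz}>\tau\}$ in at most $C(L+\log n)$ items. The zero sums give
$$v\big[j,(\tau,1]\big]=v\big[j,(\tau,(\nu_j-2)h]\big]=-v\big[j,[0,\tau]\big].$$
Apply (12) to the shorter of the last two intervals, whose length is $d_j(\tau)\ge h$. The common value is at most $-\frac12\sqrt{d_j(\tau)}\le-\frac12\sqrt h$. By (12) and (3),
$$v(S)\le-\tfrac12\sqrt h+C(L+\log n)\|v\|_\infty\le-\tfrac14\sqrt h\le-1/n.$$

Over all items $x$, we used Lemma 2 at most $n^3$ times. Together with the Gaussian events, (E1) and (E2), the total failure probability is below $1/n$. ∎

**Lemma 3.** *Let $P$ and $P'$ be CRS models, and put*
$$V(\sigma)=\sum_tH^2\big(P(\cdot\mid S_t(\sigma)),P'(\cdot\mid S_t(\sigma))\big).$$
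*Then $\sum_{\sigma:V(\sigma)\ge v}\sqrt{P(\sigma)P'(\sigma)}\le e^{-v}$ for every $v$.*

**Proof.** At each choice set $S$, we have $\sum_x\sqrt{P(x\mid S)P'(x\mid S)}=1-H^2\le e^{-H^2}$. Summing out the choices from last to first gives $\sum_\sigma\sqrt{P(\sigma)P'(\sigma)}\,e^{V(\sigma)}\le1$. Restricting this sum to rankings with $V(\sigma)\ge v$ proves the claim. ∎
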